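# Independent Sources of Stationary Processes: Identifiability without Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ways in which a stationary process on a Polish space can be written as an invertible, instantaneous and merely measurable mixture of independent sources. Suppose that the state is determined by the conditional law of a time-lagged observation, that the two share no nontrivial event, and that their $\alpha$-mixing coefficient is below its trivial bound $1/4$. We prove that the process then splits into a Gaussian part, on which every decomposition is linear, and an independent remainder, on which any two decompositions have a common refinement. No densities, smoothness, moments or dimension bounds are required, and none of the three hypotheses can be dropped. It follows that indecomposable sources are identifiable exactly when no two of them are recodings of the same Gaussian process. We apply this to strongly mixing reversible Markov processes and to kernel-based source separation from a single trajectory.

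## 1. Introduction

*Kernel autocovariance operators* describe the time-lagged laws of a stationary process through an embedding into a reproducing kernel Hilbert space. Mollenhauer et al. (2022) developed their estimation theory for Polish state spaces and measurable feature maps, under ergodicity or $\alpha$-mixing. Their final proposed application is the convergence of kernel methods for *nonlinear blind source separation* (Harmeling et al., 2003). Here one observes
$$X_t=m(S^1_t,S^2_t,\dots)$$
with an unknown invertible map $m$ and independent processes $S^i$, and wants to recover the $S^i$. In molecular dynamics, the same task appears as the decomposition of a Markov process into independent subsystems (Hempel et al., 2021).

Such a convergence theory first needs the law of the process to determine the sources. For linear mixtures, this is the theorem of Darmois (1953) and Skitovich (1953), as used by Comon (1994) and extended to multidimensional sources by Gutch and Theis (2012). For nonlinear mixtures of i.i.d. data it is false (Hyvärinen and Pajunen, 1999).

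Temporal dependence helps, as Levin (2009) and Sprekeler et al. (2014) showed using local velocity statistics. The results closest to ours are due to Hyvärinen and Morioka (2017), Hälvä et al. (2021) and Schell and Oberhauser (2023). They give sufficient conditions for identifying finitely many real-valued sources under a $C^2$ diffeomorphism, and their proofs differentiate the logarithm of a time-lagged density. The last two papers also cover additive noise and nonstationary signals, respectively, which we do not consider.

On a Polish space there are no derivatives, and there need not be a density. For many infinite-dimensional systems, the law of $(X_0,X_\eta)$ is singular with respect to the product of its marginals at every lag $\eta$. We show that the $\alpha$-mixing coefficient can replace all such regularity assumptions. Our results are:

1. a structure theorem that describes all decompositions of a stationary process simultaneously, with counterexamples for each omitted hypothesis;
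2. a necessary and sufficient condition for the identifiability of countably many indecomposable sources of arbitrary dimension;
3. applications to reversible Markov processes and to the strong consistency of a kernel separation method.

The structure theorem is a measure-theoretic counterpart of the decomposition theorems for Riemannian manifolds (de Rham, 1952) and graphs (McKenzie, 1971). Its proof has two new steps. An entropy minimization produces an equivalent law that has a spectral gap and preserves *every* independence structure of the original law. An induction over the spectrum then produces features in which every decomposition is linear.

Section 2 fixes the setting, and Section 3 states the structure theorem. Sections 4–6 prove it. Section 7 treats identifiability and Section 8 the applications. Three auxiliary proofs are in Appendix A.

## 2. Preliminaries

### 2.1 General Notation

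Throughout, $(X_t)_{t\in\mathbb Z}$ is a stationary process on a Polish space $E$ with Borel field $\mathcal F_E$ and marginal law $\pi$. Functions on $E$ and sub-$\sigma$-fields of $\mathcal F_E$ are taken modulo $\pi$-null sets. We write $L^2_0$ for the centered real square-integrable functions, $\vee$ for the join of $\sigma$-fields, and $D(\cdot\|\cdot)$ for relative entropy. Constants count as Gaussian.

### 2.2 Sources and Decompositions

A source can only be recovered up to an invertible recoding, so we identify it with a $\sigma$-field. Every $\mathcal A\subseteq\mathcal F_E$ is generated by a real Borel function $s$, and we put $\mathcal A^X:=\sigma(s(X_t):t\in\mathbb Z)$.

**Definition 1 (Decomposition).** A *decomposition* is a finite or countable family $(\mathcal A_i)$ such that $\bigvee_i\mathcal A_i=\mathcal F_E$ and the $\mathcal A_i^X$ are independent. Its members are *sources*. A *split* is a decomposition with two members. A nontrivial source is *prime* if it is not the join of two nontrivial $\sigma$-fields $\mathcal D,\mathcal D'$ with $\mathcal D^X$ and $\mathcal D'^X$ independent.

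### 2.3 Dependence Coefficients

Let $\mu$ be the law of a pair $(X,Y)$ on a product $E\times F$ of Polish spaces, with marginals $\mu_X,\mu_Y$. Its $\alpha$-coefficient is
$$\alpha(\mu):=\sup_{A,B}|\mu(A\times B)-\mu_X(A)\mu_Y(B)|\le 1/4 .$$
Its *maximal correlation* $\rho(\mu)$ is the smallest $r\ge0$ such that
$$\operatorname{Cov}(f(X),g(Y))^2\le r^2\operatorname{Var}f(X)\operatorname{Var}g(Y)\tag{1}$$
for all bounded $f,g$. Equivalently, $1-\rho(\mu)^2$ is the largest $c\le1$ such that, for all bounded $f,g$,
$$c\operatorname{Var}f(X)\le\mathbb E\,(f(X)-g(Y))^2.\tag{2}$$
The law $\mu$ has *no common information* if $1_A(X)=1_B(Y)$ a.s. implies $\mu_X(A)\in\{0,1\}$.

**Definition 2 (Predictive $\sigma$-field).** A law $\mu$ is *admissible* if it has no common information and $\alpha(\mu)<1/4$. A set $T\subseteq\mathbb Z$ is an *admissible window* if the law of $(X_0,X_T)$ is admissible, where $X_T:=(X_t)_{t\in T}$. The *predictive $\sigma$-field* $\mathcal S\subseteq\mathcal F_E$ is generated by the functions
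$$x\mapsto\mathbb E[g(X_T)\mid X_0=x],\qquad g\text{ bounded},\ T\text{ admissible}.$$

In particular, $\mathcal S=\mathcal F_E$ if, for one admissible window, the conditional law of $X_T$ given $X_0=x$ is injective in $x$ on a set of full measure.

**Example 3 (Admissible laws).**

1. If $\rho(\mu)<1$, then $\mu$ is admissible by (1). It may be singular with respect to $\mu_X\otimes\mu_Y$.
2. If $\mu_X\otimes\mu_Y\ll\mu$, then $\mu$ is admissible. Otherwise there would be sets $A_n,B_n$, with probabilities bounded away from $0$ and $1$, such that $\mu(1_{A_n}(X)\ne1_{B_n}(Y))\to0$. The product measure of these events does not tend to zero, a contradiction.

**Remark 4 (Kernel interpretation).** Take a bounded kernel with measurable feature map $\varphi$ whose separable RKHS is dense in $L^2(\pi)$. Let $C(\eta)$ be its centered autocovariance operators. The maximal correlation at lag $\eta$ is the smallest $r$ with
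$$\langle g,C(\eta)f\rangle^2\le r^2\langle f,C(0)f\rangle\langle g,C(0)g\rangle$$
for all $f,g$ in the RKHS. An admissible window $\{\eta\}$ contributes to $\mathcal S$ the $\sigma$-field generated by the conditional mean embedding $x\mapsto\mathbb E[\varphi(X_\eta)\mid X_0=x]$.

### 2.4 Additive Features

Let $L$ be the space of measurable real functions on $E$ modulo constants. We call a probability measure $\pi'$ *factorizing* if it is equivalent to $\pi$ and the two members of every split are independent under $\pi'$. We regard $L^2_0(\pi')$ as a subspace of $L$.

**Definition 5 (Additive space).** A subspace $W\subseteq L$ is *additive* if, for every split $(\mathcal A,\mathcal A')$, every $f\in W$ is the sum of an $\mathcal A$-measurable and an $\mathcal A'$-measurable element of $W$.

Sums of additive spaces are additive, so there is a largest one, denoted by $V$. The two summands of $f$ are unique in $L$ by independence. Each split therefore defines a linear projection $p$ on $V$ that selects the $\mathcal A$-measurable summand.

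If $W\subseteq L^2_0(\pi')$ is additive and $\pi'$ is factorizing, then $p$ acts on $W$ as the orthogonal projection $\mathbb E_{\pi'}[\,\cdot\mid\mathcal A]$. Hence the closure of $W$ is additive as well.

We will use the following elementary identity. If $\mathcal A,\mathcal A'$ are independent, $\mathcal D\subseteq\mathcal A$ and $\mathcal D'\subseteq\mathcal A'$, then
$$\mathbb E[ff'\mid\mathcal D\vee\mathcal D']=\mathbb E[f\mid\mathcal D]\,\mathbb E[f'\mid\mathcal D'],\qquad f\in L^2(\mathcal A),\ f'\in L^2(\mathcal A').\tag{3}$$

**Lemma 6 (Generated $\sigma$-fields).** *Let $W$ be additive and let $(\mathcal A_i)$ be a decomposition. Let $p_i$ be the projection of the split $(\mathcal A_i,\bigvee_{j\ne i}\mathcal A_j)$. Then*
$$\mathcal A_i\cap\sigma(W)=\sigma(p_iW)\qquad\text{and}\qquad\sigma(W)=\bigvee_i\sigma(p_iW).$$

*Proof.* We have $\sigma(W)=\sigma(p_iW)\vee\sigma((I-p_i)W)$. The first claim follows from (3) with $f'=1$. Repeated use of (3) gives
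$$\mathbb E[f_1\cdots f_n\mid\sigma(W)]=\prod_{i\le n}\mathbb E[f_i\mid\sigma(p_iW)]$$
for bounded $\mathcal A_i$-measurable $f_i$. Such products span a dense subspace of $L^2(\pi)$, which proves the second claim. ∎

## 3. The Structure Theorem

The following result holds for every stationary process. When $\mathcal S=\mathcal F_E$, it says that any two decompositions agree up to a common refinement and an orthogonal change of Gaussian coordinates.

**Theorem 7 (Structure of decompositions).** *There are a closed subspace $\Gamma\subseteq L^2_0(\pi)$ and a $\sigma$-field $\mathcal N\subseteq\mathcal F_E$ with the following properties, where $\mathcal G:=\sigma(\Gamma)$ and $\Gamma_{\mathcal A}:=\Gamma\cap L^2(\mathcal A)$.*

*(i) We have $\mathcal S\subseteq\mathcal G\vee\mathcal N$, and $\mathcal G^X$ is independent of $\mathcal N^X$.*

*(ii) The variables $g(X_t)$, for $g\in\Gamma$ and $t\in\mathbb Z$, are jointly Gaussian.*

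*(iii) Every decomposition $(\mathcal A_i)$ satisfies*
$$\Gamma=\bigoplus_i\Gamma_{\mathcal A_i},\qquad \mathcal A_i\cap(\mathcal G\vee\mathcal N)=\sigma(\Gamma_{\mathcal A_i})\vee(\mathcal A_i\cap\mathcal N).$$

*(iv) Any two decompositions $(\mathcal A_i)$ and $(\mathcal B_j)$ satisfy*
$$\mathcal N=\bigvee_i(\mathcal A_i\cap\mathcal N),\qquad \mathcal A_i\cap\mathcal N=\bigvee_j(\mathcal A_i\cap\mathcal B_j\cap\mathcal N).$$

The proof is completed in Section 6. The condition $\mathcal S=\mathcal F_E$ combines three hypotheses: conditional laws determine the state, there is no common information, and $\alpha<1/4$.

**Example 8 (No hypothesis can be dropped).** In each case below, two hypotheses hold, but no pair $(\Gamma,\mathcal N)$ with properties (ii)–(iv) generates $\mathcal F_E$.

*1. Conditional laws do not determine the state.* Let $X_t=\xi_t$ be i.i.d. on $\{0,\dots,5\}$ with $\mathbb P(\xi_t=j)\propto\vartheta^j$, where $\vartheta>0$. Both
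$$(\xi\bmod2,\lfloor\xi/2\rfloor)\qquad\text{and}\qquad(\xi\bmod3,\lfloor\xi/3\rfloor)$$
define splits. Each parity occurs with each value of $\xi\bmod 3$ and with each value of $\lfloor\xi/3\rfloor$. The parity source therefore meets both members of the second split trivially. Since $E$ is finite, $\Gamma=0$, and (iv) excludes $\mathcal N=\mathcal F_E$.

*2. There is common information.* Let $X_t=(\xi_t,\xi_{t+1})$ with $\xi$ as above. The conditional laws at lags $\pm1$ together determine the state. Their $\alpha$-coefficients are at most $\mathbb P(X_0\ne(0,0))$, which is below $1/4$ for small $\vartheta$. The same two splits give the same contradiction.

*3. The coefficient equals $1/4$.* We use the group form of Bernstein's construction (see Feldman, 2008). Let $\Sigma$ be the compact dual of the discrete group $\mathbb Z[1/2]$, and define $\iota:\mathbb R\to\Sigma$ by $\iota(u)(r)=e^{iur}$. Put $S_t=S_0+\iota(B_t)$, where $S_0$ has Haar law and $B$ is an independent two-sided Brownian motion. Let $X=(S,S')$ consist of two independent copies.

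This Markov process is reversible. The characters of $\Sigma^2$ form an eigenbasis of its transition operator, with eigenvalues $e^{-(r^2+r'^2)/2}$. The operator thus has dense range, and its square fixes only constants. So at lag one the conditional laws determine the state, and there is no common information.

The map $(x,y)\mapsto(x+y,x-y)$ is an automorphism of $\Sigma^2$, and $B+B'$ is independent of $B-B'$. Hence $(S+S',S-S')$ is a second split. At a fixed time, the variables $S,S',S+S',S-S'$ are pairwise independent. Property (iii) then makes $\Gamma$ orthogonal to itself, and (iv) makes $\mathcal N$ trivial.

## 4. A Change of Measure that Preserves Independence

An admissible law can have maximal correlation one, for example because the process lingers in rare states. Removing a small set repairs this.

**Lemma 9 (Spectral gap after conditioning).** *If $\mu$ is admissible and $0<\delta\le1/4$, there is a set $R\subseteq E\times F$ with $\mu(R)\ge1-2\delta$ and $\rho(\mu(\cdot\mid R))<1$.*

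This is a form of the known passage from strong ergodicity to a local spectral gap (Boutonnet et al., 2017; Khukhro et al., 2021). A proof is given in Appendix A.1.

Conditioning on $R$ will usually destroy the independence of the sources. We restore it by optimization. The principle that optimizers of tensorizing problems factorize is familiar from Lieb (1990) and Geng and Nair (2014).

Fix an admissible window $T$, and let $\mu$ be the law of $(X,Y):=(X_0,X_T)$. For a split generated by functions $s_1,s_2$, put $\zeta_i:=(s_i(X),s_i(Y))$, with $s_i$ applied coordinatewise. Then $\zeta_1,\zeta_2$ are independent under $\mu$.

**Theorem 10 (Entropic change of measure).** *There are probability measures $\nu_k$, $k\in\mathbb N$, such that*

*(a) $\rho(\nu_k)<1$, and $\nu_k\to\mu$ in total variation;*

*(b) for every split, $\zeta_1$ and $\zeta_2$ are independent under $\nu_k$;*

*(c) $\nu_k$ is equivalent to $\mu$.*

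*Proof.* We take $\nu_k$ to be a minimizer of
$$\mathcal J_k(\nu):=D(\nu\|\mu)+\frac1k\log\frac1{1-\rho(\nu)^2}.$$

*Existence and (a).* Lemma 9 and the identity $D(\mu(\cdot\mid R)\|\mu)=-\log\mu(R)$ show that $\inf\mathcal J_k$ is finite and tends to zero as $k\to\infty$.

The densities of a minimizing sequence have bounded entropy. They are therefore uniformly integrable, and a subsequence converges weakly in $L^1(\mu)$. Relative entropy is weakly lower semicontinuous. So is $\rho$, because each inequality (1) passes to the limit. A minimizer thus exists, and Pinsker's inequality completes the proof of (a).

For the remaining parts, write $\nu=\nu_k$ and $h=d\nu/d\mu$.

*Proof of (b).* Put $h_i:=\mathbb E_\mu[h\mid\zeta_i]$ and $\tilde\nu:=h_1h_2\,\mu$. Under $\tilde\nu$, the $\zeta_i$ are independent and have the same individual laws as under $\nu$. Jensen's inequality gives $\log h_i\in L^1(\nu)$, and hence
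$$D(\nu\|\mu)=D(\nu\|\tilde\nu)+D(\tilde\nu\|\mu).$$
For two independent pairs $(X^i,Y^i)$, the maximal correlation between $(X^1,X^2)$ and $(Y^1,Y^2)$ is the larger of the two individual ones (Witsenhausen, 1975). The maximal correlation within each $\zeta_i$ is at most $\rho(\nu)$. Therefore $\rho(\tilde\nu)\le\rho(\nu)$. Minimality forces $D(\nu\|\tilde\nu)=0$, so $\nu=\tilde\nu$.

*Proof of (c).* Suppose that $A:=\{h=0,\ \mathbb E_\mu[h\mid X]\ge b\}$ has positive $\mu$-measure for some $b>0$. The $X$-marginal of $\mu(\cdot\mid A)$ is at most $C\nu_X$, where $C=1/(b\mu(A))$.

Let $\nu^\varepsilon:=(1-\varepsilon)\nu+\varepsilon\mu(\cdot\mid A)$. For bounded $f,g$,
$$\operatorname{Var}_{\nu^\varepsilon}f(X)\le(1+C\varepsilon)\operatorname{Var}_\nu f(X),\qquad \mathbb E_{\nu^\varepsilon}(f(X)-g(Y))^2\ge(1-\varepsilon)\,\mathbb E_\nu(f(X)-g(Y))^2 .$$
By (2),
$$1-\rho(\nu^\varepsilon)^2\ge\frac{1-\varepsilon}{1+C\varepsilon}\,\bigl(1-\rho(\nu)^2\bigr).$$
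Since $\nu(A)=0$, we also have
$$D(\nu^\varepsilon\|\mu)=(1-\varepsilon)D(\nu\|\mu)+(1-\varepsilon)\log(1-\varepsilon)+\varepsilon\log\frac{\varepsilon}{\mu(A)}.$$
Thus $\mathcal J_k(\nu^\varepsilon)\le\mathcal J_k(\nu)+\varepsilon\log\varepsilon+O(\varepsilon)$. This contradicts minimality for small $\varepsilon$.

Consequently $\{h>0\}=\{\mathbb E_\mu[h\mid X]>0\}$ up to a $\mu$-null set. Since $\rho$ is symmetric, the same holds with $Y$ in place of $X$. The event $\{h>0\}$ is therefore common to $X$ and $Y$, and it has full measure. ∎

## 5. Linearization

For a product system, the slowest nonconstant eigenfunctions are sums of functions of single sources. This observation underlies the method of Sprekeler et al. (2014). It fails further down the spectrum, where products of such functions appear.

We remove these products by conditioning on all additive features at once. The argument parallels the generation of Hopf algebras by primitive elements (Milnor and Moore, 1965) and of classical noises by their first chaos (Tsirelson, 2004).

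**Theorem 11 (Additive features generate).** *Let $\nu$ be one of the measures in Theorem 10, so that $\pi':=\nu_X$ is factorizing. Let $U$ be the largest additive subspace of $L^2_0(\pi')$, which is closed. Then $\mathbb E_\nu[g(Y)\mid X=\cdot\,]$ is $\sigma(U)$-measurable for every bounded $g$.*

*Proof.* Let $H:=L^2(\pi')$, and define $P:L^2(\nu_Y)\to H$ by $Pg=\mathbb E_\nu[g(Y)\mid X=\cdot\,]$. The positive contraction $K:=PP^*$ fixes constants. On $L^2_0(\pi')$, its norm is at most some $r\in(0,1)$.

Let $W_d$ be the spectral subspace of $K$ for the interval $(r^d,1]$. Then $W_1$ consists of the constants, and the closure of $\bigcup_dW_d$ contains the range of $P$. It suffices to show by induction that each $W_d$ consists of $\sigma(U)$-measurable functions. Assume this for $d$, and put $Q:=\mathbb E_{\pi'}[\,\cdot\mid\sigma(U)]$.

Take any split $(\mathcal A_1,\mathcal A_2)$. Let $H_i:=L^2(\mathcal A_i,\pi')$, and let $H_i^0$ be its centered part. By Theorem 10(b), we have $H=H_1\otimes H_2$ and $K=K_1\otimes K_2$, where $K_i=K|_{H_i}$. The orthogonal decomposition
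$$H=\mathbb R\oplus H_1^0\oplus H_2^0\oplus(H_1^0\otimes H_2^0)$$
reduces $K$. Hence every $f\in W_{d+1}$ can be written as $f=c+f_1+f_2+f_{12}$ with all four components in $W_{d+1}$.

On $H_1^0\otimes H_2^0$, the joint spectrum of $K_1\otimes I$ and $I\otimes K_2$ lies in $[0,r]^2$. There, $\lambda_1\lambda_2>r^{d+1}$ implies $\lambda_1>r^d$ and $\lambda_2>r^d$. It follows that
$$f_{12}\in(W_d\cap H_1)\otimes(W_d\cap H_2).$$
By the induction hypothesis, $Qf_{12}=f_{12}$. Therefore
$$(I-Q)f=(I-Q)f_1+(I-Q)f_2 .$$
Since $U$ is additive, (3) shows that $Q$ maps $H_i$ into itself. The $i$-th summand on the right is thus $\mathcal A_i$-measurable, and it belongs to $(I-Q)W_{d+1}$.

The split was arbitrary, so $(I-Q)W_{d+1}$ is additive. By maximality it is contained in $U$. It is also orthogonal to all $\sigma(U)$-measurable functions in $H$. Hence it is zero. ∎

**Corollary 12 (Linearization).** *The predictive $\sigma$-field $\mathcal S$ is contained in the join of the $\sigma$-fields $\sigma(U)$, where $\pi'$ ranges over the factorizing measures and $U$ over the closed additive subspaces of $L^2_0(\pi')$.*

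*Proof.* For an admissible window, the densities $d\nu_k/d\mu$ tend to one in $L^1(\mu)$. By Bayes' formula, $\mathbb E_{\nu_k}[g(Y)\mid X]\to\mathbb E_\mu[g(Y)\mid X]$ in probability for bounded $g$. Apply Theorem 11. ∎

## 6. The Gaussian Part

The remaining problem is linear, although elements of $V$ need not have moments under $\pi$. Consider the algebra of operators on $V$ generated by the projections of all splits. Let $\mathfrak I$ be its two-sided ideal generated by the commutators $[p,q]=pq-qp$. Write $\mathfrak IW$ for the span of the images of $W$ under $\mathfrak I$, and put
$$N:=\{v\in V:\mathfrak Iv=0\}.$$
The space $N$ is additive, and all projections commute on it. If $W$ is additive, so is $\mathfrak IW$.

**Lemma 13 (Commutators are Gaussian).** *The variables $g(X_t)$, for $g\in\mathfrak IV$ and $t\in\mathbb Z$, are jointly Gaussian.*

**Lemma 14 (Independence from the commuting part).** *Let $W\subseteq L^2_0(\pi)$ be additive, and suppose that the $g(X_t)$, $g\in W$, are jointly Gaussian. Then $\sigma(\mathfrak IW)^X$ and $\sigma(N)^X$ are independent.*

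Both lemmas are arguments of Darmois–Skitovich type; see Gutch and Theis (2012) for the theory of finite-dimensional vectors with finite covariance. They are proved in Appendices A.2 and A.3.

*Proof of Theorem 7.* Let $U\subseteq L^2_0(\pi')$ be closed and additive, with $\pi'$ factorizing. The projections are self-adjoint on $U$, so the restriction of $\mathfrak I$ to $U$ is closed under adjoints. This gives
$$U=\overline{\mathfrak IU}\oplus(N\cap U).\tag{4}$$
Put $\mathcal N:=\sigma(N)$. Corollary 12 and (4) yield $\mathcal S\subseteq\sigma(\mathfrak IV)\vee\mathcal N$.

By Lemma 13, $\mathfrak IV\subseteq L^2_0(\pi)$. Its closure $W$ is additive and still generates a Gaussian family. Define the additive space $\Gamma:=\overline{\mathfrak IW}\subseteq W$. Then (ii) holds. Applying (4) to $W$ gives $\sigma(W)\subseteq\mathcal G\vee\mathcal N$. Together with Lemma 14, this proves (i).

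For (iii), we have $p_i\Gamma=\Gamma_{\mathcal A_i}$. Lemma 6, applied to $\Gamma+N$ and to $N$, gives the second identity. Applied to $\Gamma$, it shows that the mutually orthogonal spaces $p_i\Gamma$ generate $\mathcal G$. An element of $\Gamma$ orthogonal to all of them is, by Gaussianity, independent of $\mathcal G$. It is therefore zero.

For (iv), the space $p_iN$ is additive because the projections commute on $N$. Apply Lemma 6 first to $N$ and $(\mathcal A_i)$, and then to $p_iN$ and $(\mathcal B_j)$. ∎

## 7. Identifiability of Prime Sources

Two sources are *Gaussian twins* if they are generated by maps $s,s':E\to\mathbb R^{\mathbb N}$ for which $(s(X_t))_t$ and $(s'(X_t))_t$ are centered Gaussian processes with the same law.

**Theorem 15 (Unique factorization).** *Suppose that $\mathcal S=\mathcal F_E$, and let $(\mathcal A_i)$ be a decomposition into primes.*

*(a) Every other prime decomposition can be matched bijectively with $(\mathcal A_i)$ so that matched sources are equal or are Gaussian twins. In particular, the number of primes and their laws up to recoding are determined by the process.*

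*(b) If no two of the $\mathcal A_i$ are Gaussian twins, every source is a join of some of the $\mathcal A_i$. The prime decomposition is then unique.*

*(c) If two of the $\mathcal A_i$ are Gaussian twins, there are infinitely many prime decompositions.*

*Proof.* By Theorem 7(i) and (iii), a prime $\mathcal A$ is either contained in $\mathcal N$ or equal to $\sigma(\Gamma_{\mathcal A})$.

By Theorem 7(iv), a prime inside $\mathcal N$ lies in a single member of any decomposition. Two prime decompositions therefore have the same members inside $\mathcal N$. It also follows that, for every source $\mathcal B$, the field $\mathcal B\cap\mathcal N$ is a join of some of the $\mathcal A_i$.

On $\Gamma$, define contractions $R_t$ by $\langle R_tg,g'\rangle=\mathbb E[g(X_t)g'(X_0)]$. Then $R_t^*=R_{-t}$. For every source $\mathcal A$, independence shows that the orthogonal projection onto $\Gamma_{\mathcal A}$ commutes with all $R_t$.

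Conversely, orthogonal subspaces that are invariant under all $R_t$ generate independent Gaussian processes. Hence $\Gamma_{\mathcal A}$ is irreducible under $(R_t)$ when $\mathcal A\subseteq\mathcal G$ is prime. By the spectral theorem, a self-adjoint operator on such a space that commutes with the $R_t$ is scalar. A nonzero intertwiner between two such spaces is therefore a multiple of a surjective isometry. We then call the two spaces *equivalent*. Corresponding orthonormal bases show that their sources are Gaussian twins.

(a) Let $e_i$ and $e_j'$ be the projections on $\Gamma$ belonging to the members of the two decompositions that lie in $\mathcal G$. With $c_{ij}:=\|e_ie_j'\|^2$, we have
$$e_ie_j'e_i=c_{ij}e_i,\qquad e_j'e_ie_j'=c_{ij}e_j'.$$
Thus all row and column sums of $(c_{ij})$ equal one. Moreover, $c_{ij}>0$ implies equivalence. Summing $c_{ij}$ over an equivalence class shows that both decompositions have equally many members in it.

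(b) Let $e$ be the projection onto $\Gamma_{\mathcal B}$ for a source $\mathcal B$. In the absence of twins, the intertwiners $e_iee_j$ vanish for $i\ne j$. Each $e_iee_i$ is a multiple of $e_i$. Since $e$ is a projection, it is a sum of some of the $e_i$. Theorem 7(iii) and the statement about $\mathcal B\cap\mathcal N$ finish the proof.

(c) Replace the twin generators $(s,s')$ by
$$(s\cos u+s'\sin u,\ -s\sin u+s'\cos u).$$
The joint law of the source processes is unchanged, so the new sources are independent and prime. Different $u\in[0,\pi/2)$ give different decompositions. ∎

## 8. Markov Processes and Kernel Source Separation

### 8.1 Reversible Markov Processes

Let the process be Markov, with transition operator $P$ on $L^2(\pi)$. It is *reversible* if $P=P^*$. It is *$\alpha$-mixing* if the coefficient $\alpha(\eta)$ of the pair $(X_0,X_\eta)$ tends to zero.

**Corollary 16 (Strongly mixing reversible processes).** *Let the process be Markov, reversible and $\alpha$-mixing. Suppose that $x\mapsto P(x,\cdot)$ is injective on a set of full measure. Then $\mathcal S=\mathcal F_E$. The injectivity assumption is automatic if $P$ belongs to a strongly continuous symmetric Markov semigroup.*

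*Proof.* Choose $\eta\ge1$ with $\alpha(\eta)<1/4$. If $1_A(X_0)=1_B(X_\eta)$ a.s., then $P^\eta1_B=1_A$ and $P^\eta1_A=1_B$. Hence
$$\pi(A)(1-\pi(A))\le\alpha(2n\eta)\to0\qquad(n\to\infty),$$
and $\{\eta\}$ is admissible. By self-adjointness, the ranges of $P^\eta$ and $P$ have the same closure. The injectivity assumption says that this range generates $\mathcal F_E$. If $P=e^{\mathcal L}$ with $\mathcal L$ self-adjoint, the range is dense. ∎

No mixing rate is needed, and the transition probabilities may be singular. For example, the corollary covers Glauber dynamics for the Ising model on $\mathbb Z^d$ whenever it has a spectral gap.

**Remark 17 (A test for primality).** Suppose that a reversible Markov source has maximal correlation $\rho<1$ at lag one. Let $f$ be a nonconstant eigenfunction with a simple eigenvalue $\lambda$ satisfying $|\lambda|>\rho^2$. For any split of the source, $P$ has norm at most $\rho^2$ on $H_1^0\otimes H_2^0$. Hence $f$ lies in $H_1^0$ or in $H_2^0$. If $f$ is injective, the source is prime.

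### 8.2 Consistency Results

With identifiability in hand, consistency follows by a standard minimum contrast argument, as in Schell and Oberhauser (2023). We use the kernel measure of joint dependence of Pfister et al. (2018).

Let $\Theta$ be a compact metric space of injective Borel maps $\theta=(\theta_1,\dots,\theta_d):E\to(\mathbb R^m)^d$. Assume that $\theta\mapsto\theta(x)$ is continuous for every $x$, and that no component $\theta_i$ is $\pi$-a.e. constant. Let $\varphi_l$ be the feature map of a Gaussian kernel on $(\mathbb R^m)^l$. Put
$$\phi^i_{t,l}(\theta):=\varphi_l\bigl(\theta_i(X_{t+1}),\dots,\theta_i(X_{t+l})\bigr),$$
$$M_n(\theta):=\sum_{l=1}^n2^{-l}\,\Bigl\|\frac1n\sum_{t=1}^n\bigotimes_{i}\phi^i_{t,l}(\theta)-\bigotimes_{i}\frac1n\sum_{t=1}^n\phi^i_{t,l}(\theta)\Bigr\|.$$

**Corollary 18 (Consistent separation).** *Let the process be ergodic with $\mathcal S=\mathcal F_E$. Suppose that the components of some $\theta^*\in\Theta$ generate a prime decomposition without Gaussian twins. Let $\hat\theta_n$ minimize $M_n$. Then, almost surely, the components of every accumulation point of $(\hat\theta_n)$ generate the same sources, up to order.*

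*Proof.* Birkhoff's theorem holds for Bochner integrable variables in every separable Banach space (Krengel, 1985, Section 4.2). Apply it to the bounded random continuous functions $\theta\mapsto\phi^i_{t,l}(\theta)$ and to their tensor products. Each norm in $M_n$ is at most two. Hence $M_n$ converges uniformly, almost surely, to a continuous function $M$.

The Gaussian kernel mean embedding is injective. So $M(\theta)=0$ exactly when the processes $(\theta_i(X_t))_t$ are independent. Since $M(\theta^*)=0$, every accumulation point defines a decomposition with $d$ nontrivial members. By Theorem 15(b), these are joins over disjoint nonempty sets of the $d$ primes. Each set is therefore a singleton. ∎

## 9. Conclusion

When time-lagged conditional laws determine the state, the absence of common information and the bound $\alpha<1/4$ leave rotations of identical Gaussian sources as the only ambiguity in nonlinear source separation. This holds in the same measurable, Polish-space setting in which kernel autocovariance operators can be estimated. The change of measure in our proof is not explicit, and we obtain no convergence rates. Quantitative versions remain open.

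## Appendix A. Proofs

### A.1 Proof of Lemma 9

Let $Z:=E\sqcup F$. Let $J$ be the symmetric probability measure on $Z\times Z$ obtained by averaging $\mu$ and its reflection. Its marginal is $m=(\mu_X+\mu_Y)/2$. For $D=A\sqcup B\subseteq Z$, put
$$b(D):=J(D\times D^c)=\tfrac12\,\mu\bigl(1_A(X)\ne1_B(Y)\bigr).$$

*Step 1: sets of intermediate size have a large boundary.* Let $\mathcal C$ be the set of $c\in[0,1]$ for which some sequence $D_n=A_n\sqcup B_n$ satisfies $b(D_n)\to0$ and $m(D_n)\to c$. This set is closed and invariant under $c\mapsto1-c$.

For such a sequence, every weak limit point of $1_{A_n}(X)$ in $L^2(\mu)$ is a function of $X$ and also a function of $Y$. As there is no common information, it equals $c$. Thus $1_{D_n}\to c$ weakly in $L^2(m)$.

Now intersect the terms of one such sequence with sufficiently late terms of another. Since $b(D\cap D')\le b(D)+b(D')$, the set $\mathcal C$ is closed under products. If it contained some $c\in(0,1)$, it would contain all the numbers $(1-c^j)^l$, which are dense in $[0,1]$. Then $1/2\in\mathcal C$, which implies $\alpha(\mu)=1/4$. This is excluded, so there is $\varepsilon\in(0,1]$ with
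$$b(D)\ge\varepsilon\quad\text{whenever}\quad\delta\le m(D)\le1-\delta.\tag{5}$$

*Step 2: removal of a maximal bad set.* Consider the sets with $m(D)\le\delta$ and $b(D)\le\varepsilon m(D)$. This family contains $\emptyset$ and is closed under increasing countable unions. By exhaustion, it has an element $D_*$ that is maximal up to null sets.

Let $D\subseteq D_*^c$ with $0<m(D)\le1/2$. Then $m(D_*\cup D)\le1-\delta$. We claim that
$$b(D_*\cup D)>\varepsilon\, m(D_*\cup D).$$
This follows from maximality if $m(D_*\cup D)\le\delta$, and from (5) otherwise. Since $b(D_*\cup D)\le b(D_*)+J(D\times(D_*^c\setminus D))$, we obtain
$$J\bigl(D\times(D_*^c\setminus D)\bigr)\ge\varepsilon\, m(D).\tag{6}$$

Set $R:=(E\setminus D_*)\times(F\setminus D_*)$, so that $\mu(R)\ge1-2\delta$. Construct $J',m'$ from $\mu(\cdot\mid R)$ as above. Then $J'$ is the restriction of $J/\mu(R)$ to $D_*^c\times D_*^c$, and $m'\le m/\mu(R)$. In any partition of $D_*^c$ into two sets, one has $m$-measure at most $1/2$. Hence (6) gives
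$$J'(D\times D^c)\ge\varepsilon\,m'(D)\,m'(D^c)\quad\text{for all }D.$$

By Cheeger's inequality (Lawler and Sokal, 1988, Theorem 2.1), this bound implies
$$\int u(z)u(z')\,dJ'\le(1-\varepsilon^2/8)\,\|u\|^2\qquad\text{for all }u\in L^2_0(m').$$
Take $u=f$ on $E$ and $u=g$ on $F$, where $f(X)$ and $g(Y)$ are standardized under $\mu(\cdot\mid R)$. This gives $\rho(\mu(\cdot\mid R))\le1-\varepsilon^2/8$. ∎

### A.2 Proof of Lemma 13

We use a computation known from the theory of higher degree forms (Harrison, 1975). Let $\tau$ be a symmetric multilinear map such that
$$\tau(pa,b,\dots)=\tau(a,pb,\dots)\tag{7}$$
for each projection under consideration. If $\tau$ has at least three arguments, then
$$\tau(pqa,b,c,\dots)=\tau(a,pb,qc,\dots)=\tau(qpa,b,c,\dots).$$
Any product $w$ of projections can be moved, in reversed order, to the second argument. Therefore
$$\tau(w[p,q]a,b,c,\dots)=0.\tag{8}$$

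Fix a finite set $T\subseteq\mathbb Z$, and let the projections act coordinatewise on $V^T$. For $v\in V^T$, put
$$v(X):=\sum_{t\in T}v_t(X_t),\qquad\chi(v):=|\mathbb E\,e^{iv(X)}|^2 .$$
The function $\chi$ does not depend on additive constants, and it is continuous on finite-dimensional subspaces. Independence gives $\chi(v)=\chi(pv)\chi(v-pv)$.

Let $g\in(\mathfrak IV)^T$. It is a finite sum of terms $w[p,q]a$. Deriving (8) for these terms with $b=c=g$ uses (7) finitely often. Choose a finite-dimensional space $V_0\subseteq V^T$ that contains all vectors occurring in these uses.

On a ball around zero in $V_0$, the function $\psi:=\log\chi$ is continuous and satisfies
$$\psi(v)=\psi(pv)+\psi(v-pv).$$
The first summand is constant in the direction $b-pb$, and the second in the direction $pa$. Thus $\partial_{pa}\partial_{b-pb}\psi=0$ in the sense of distributions. Likewise, $\partial_{a-pa}\partial_{pb}\psi=0$. Subtracting these identities gives (7) for $\tau(a,b,c):=\partial_a\partial_b\partial_c\psi$. By (8), $\partial_g^3\psi=0$.

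Mollification and continuity now show that $u\mapsto\psi(ug)$ is a polynomial of degree at most two near zero. It is even and vanishes at zero, so $\chi(ug)=e^{-\beta u^2}$ there for some $\beta\ge0$.

The difference of two independent copies of $g(X)$ therefore has the moments of a normal law, and hence is normal. By Cramér's theorem, independent summands of a normal variable are normal. Thus $g(X)$ is Gaussian. ∎

### A.3 Proof of Lemma 14

Fix finitely many elements $g_1,\dots,g_r$ of $\mathfrak IW$. Their representations as sums of terms $w[p,q]a$, with $a\in W$, involve finitely many splits. Call a $\sigma$-field a *cell* if it is the intersection of one member from each of these splits.

The projections commute on $N$. Expanding $v=\prod_p(p+(I-p))v$ therefore writes each $v\in N$ as a sum of cell-measurable functions. Let $B$ be the span of the bounded centered functions that are measurable with respect to some cell. Then $\sigma(N)\subseteq\sigma(B)$.

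The chosen projections act on $W+B$ as conditional expectations. They split each element into parts that are measurable for the two members of the split, and they commute on $B$.

Fix a finite $T\subseteq\mathbb Z$. The variables $v(X)$ with $v\in(W+B)^T$ have all exponential moments. Cumulants add over independent summands, so their joint cumulants of order at least two satisfy
$$\tau(pa,b,c,\dots)=\tau(pa,pb,pc,\dots)=\tau(a,pb,c,\dots).$$
This is (7).

By (8), every cumulant of order at least three that contains some $g_j(X_t)$ vanishes. In order two, (7) moves the commutator to the other argument, and commutators vanish on $B^T$. Hence $g_j(X_t)$ is uncorrelated with every $b(X_{t'})$, where $b\in B$ and $t,t'\in T$.

All mixed cumulants of the two families thus vanish. Their joint moment generating functions factorize, so the families are independent. As $T$ and the $g_j$ were arbitrary, the lemma follows. ∎
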